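\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
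\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}

\title[HDLSS and kernel PCA without independent factors]{HDLSS and Kernel Principal Component Analysis without Independent Factors:\\
A Gaussian-Mixture Equivalent for Every Eigenvalue under Pairwise Near-Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the eigenvalues of a Gram or kernel matrix built from $n$ independent, identically distributed observations. The kernel may be indefinite, discontinuous, or sparse. It is scaled so that its mean operator and mean-square row lengths are bounded, and the diagonal is polynomially bounded. We assume that the kernel and its first iterate are at most $(\log n)^{-C}$ in $L^p$, with $p$ a large power of $\log n$. Then, with high probability, every eigenvalue, including the edges and outliers, is within $o(1)$ of the eigenvalue of the same index in a model whose factor scores follow a finite Gaussian mixture. The mixture is read off from a Dyson equation. Nothing is assumed about independence of the scores, linear marginals, concentration of quadratic forms, or spectral gaps. For uncentered high-dimension, low-sample-size data in dimension at most $\exp(n^c)$, a sub-Weibull tail for the inner product of two observations suffices. For inner-product kernels on high-dimensional spheres, one Gaussian component suffices. This gives the sharp spectral edge of random geometric graphs with polylogarithmic degree in sufficiently high dimension.
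\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The eigenvalues used in principal component analysis (PCA) are those of the $n\times n$ matrix of inner products between observations. When the standardized factor scores are independent and the dimension $d$ is proportional to $n$, they are described by the law of \citet{MP} and the exact separation theorem of \citet{BS}. In the high-dimension, low-sample-size (HDLSS) regime, the observations become nearly orthogonal \citep{HMN}. The noise-reduction methodology (NRM) and the cross-data-matrix methodology (CDM) exploit that geometry \citep{YA12,YA10}.

\citet{Nak} gives a high-probability analysis of these methods for independent sub-Gaussian factors. An example with a random radius shows there that sub-Gaussian linear marginals are not enough, and extensions to dependent and sub-Weibull data are left open. The usual substitute for independence is concentration of quadratic forms. It gives the limiting spectral distribution \citep{BZ}, the extreme eigenvalues \citep{CT}, local laws \citep{FMPW,MM}, and dimension-free spectral laws \citep{Cheng}. Mixtures have been treated when the components are given and each is concentrated \citep{BGC,SLTC}. The universality theorem of \citet{BvH} needs no such concentration, but it needs small independent summands, and $x_ix_i^\top$ is not small once $d$ is comparable to $n$.

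The difficulty is greater for kernel PCA. There the scores are eigenfunctions evaluated at a single observation. They are strongly dependent, and their linear combinations usually have no useful tail bound. A fixed kernel is covered by \citet{KG}. In high dimension, the theory has been developed for particular families. For inner-product kernels it describes the spectral distribution \citep{EK,CS,LY,DLMY} and, under further conditions, the extreme eigenvalues \citep{FM,KNH}. Sparse geometric graphs have required separate arguments \citep{LMSY,CZ}.

We show that one condition on pairs of observations covers Gram and kernel matrices together. Suppose that, on the scale of the spectrum, the off-diagonal entries are small and distinct rows are nearly orthogonal, both in a high moment. Then the dependence among the scores acts on the eigenvalues only through a finite label attached to each observation. Given the labels, the scores can be replaced by Gaussian ones.

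\subsection{Contributions}
The results hold under the pairwise condition, Assumption~\ref{ass:po}, whose small parameter is $\eps$.
\begin{enumerate}
\item We formulate a Dyson equation for a general kernel. When the mean-square row lengths and the diagonal are bounded and enough moments are available, it has an approximate solution that is constant on the cells of a finite partition (Theorem~\ref{thm:partition}).
\item For every such partition, each ordered eigenvalue is within $\eps^{1/8}$, up to logarithmic factors, of its counterpart in the associated Gaussian mixture (Theorem~\ref{thm:main}). This is the main result. To our knowledge, no comparison of all eigenvalues was available for general kernels.
\item For HDLSS data with sub-Weibull inner products and $\log d\le n^c$, the error is of smaller order than the Frobenius scale on which NRM operates. If weighted sums of squared scores also concentrate, a single Gaussian suffices (Corollary~\ref{cor:hdlss}).
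\item On spheres of at least polylogarithmic dimension, the equivalence principle of \citet{LY} holds eigenvalue by eigenvalue for inner-product kernels with small entries, with no polynomial relation between $n$ and $d$. The sharp edge of high-dimensional geometric graphs follows (Corollaries~\ref{cor:sphere} and~\ref{cor:graph}).
\end{enumerate}

The comparison locates eigenvalues and does not describe their fluctuations. Where the local laws cited above apply, they are much more precise. We use moments of at least polylogarithmic order, and we do not center by the sample mean.

\section{Model, assumptions, and notation}\label{sec:setup}
\subsection{Dual representation}
Let $x_1,\ldots,x_n$ be independent with law $\mu$ on a standard Borel space $\mathcal X$. For a real symmetric kernel $k\in L^2(\mu\otimes\mu)$ and a real measurable function $\tau$, define
\begin{equation}
K_{ij}=k(x_i,x_j)\quad(i\ne j),\qquad K_{ii}=\tau(x_i).
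\end{equation}
The eigenvalues are $a_1(K)\ge\cdots\ge a_n(K)$. The Gram matrix is the case $k(x,x')=x^\top x'$ and $\tau(x)=\norm x^2$. Put
\begin{equation}
(Tf)(x)=n\int k(x,x')f(x')\,\mu(dx'),\qquad
\phi_x=\sqrt n\,k(x,\cdot),\qquad
k_2(x,x')=\ip{\phi_x}{\phi_{x'}}.
\end{equation}
We call $T$ the mean operator and $k_2$ the iterated kernel. Up to factors $1+O(1/n)$, $\norm{\phi_x}^2$ is the expected squared length of the off-diagonal part of a row, and $k_2$ is the expected inner product of two such parts. All pairings $\ip\cdot\cdot$ are extended bilinearly to complex vectors. We write $\norm\cdot_r$ for the $L^r$ norm of a random variable.

Choose an orthonormal basis $(\varphi_l)$ of $L^2(\mu)$ with $T\varphi_l=n\lambda_l\varphi_l$. The factor scores are $z_{il}=\varphi_l(x_i)$, and $K_{ij}=\sum_l\lambda_lz_{il}z_{jl}$ for $i\ne j$.

\subsection{Pairwise formulation}
\begin{assumption}[Pairwise near-orthogonality, PO]\label{ass:po}
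For parameters $L\ge\log n$, $p\ge L^2$, and $n^{-1/2}\le\eps\le1$,
\begin{equation}
\norm T_{\op}\le1,\qquad \bigl\lVert\norm{\phi_x}\bigr\rVert_p\le1,\qquad
\norm{k(x,x')}_p\le\eps,\qquad \norm{k_2(x,x')}_p\le\eps,
\end{equation}
where $x,x'$ are independent with law $\mu$.
\end{assumption}
The first two inequalities fix the scale. For Gram matrices, the fourth follows from the first and third; see the comment after Lemma~\ref{lem:tensor}.

\subsection{The Gaussian equivalent}
For a finite signed measure $\nu$ on $\R$, let $\Ca\nu(\zeta)=\int(\zeta-t)^{-1}\nu(dt)$. For $\im\zeta>0$, consider the Dyson equation
\begin{equation}\label{eq:dyson}
\omega(x)=\zeta-\tau(x)-\ip{\phi_x}{(\omega-T)^{-1}\phi_x},
\end{equation}
in which $\omega$ acts on $L^2(\mu)$ by multiplication. Dropping $T$ gives the quadratic vector equation of Wigner-type matrices \citep{AEK}. For a Gram kernel and constant $\omega$, averaging over $x$ gives the Mar\v cenko--Pastur equation.

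\begin{definition}[Regular partition]\label{def:regular}
Consider a measurable partition of $\mathcal X$ into at most $e^p$ cells, and let $S(x)$ be the cell of $x$. It is \emph{regular} if each cell $S$ carries a number $\tau_S\in[-e^L,e^L]$ and a positive measure $\nu_S$ on $[-2e^L,2e^L]$ of mass at most one with the following property. For $\eps\le\im\zeta\le1$, the function $\bar\omega(x)=\zeta-\tau_{S(x)}-\Ca\nu_{S(x)}(\zeta)$ satisfies
\begin{equation}\label{eq:regular}
\norm{\tau(x)-\tau_{S(x)}}_p\le\eps,\qquad
\norm{\ip{\phi_x}{(\bar\omega-T)^{-1}\phi_x}-\Ca\nu_{S(x)}(\zeta)}_p\le\frac{2\eps}{(\im\zeta)^2}.
\end{equation}
\end{definition}
A refinement of a regular partition is regular if it has at most $e^p$ cells.

Fix a regular partition and put $S_i=S(x_i)$. Conditionally on the observations, let $g_1,\ldots,g_n$ be independent centered Gaussian sequences, where $g_i$ has covariances $\mu(S_i)^{-1}\int_{S_i}\varphi_l\varphi_{l'}\,d\mu$. The \emph{Gaussian equivalent} of $K$ is
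\begin{equation}\label{eq:equivalent}
\wt K_{ij}=\sum_l\lambda_lg_{il}g_{jl}\quad(i\ne j),\qquad \wt K_{ii}=\tau_{S_i}.
\end{equation}
For the Gram kernel, $\wt K_{ij}=y_i^\top y_j$ with $y_i\sim N(0,\E[xx^\top\mid x\in S_i])$. With one cell, the $g_{il}$ are independent standard normal variables.

A \emph{hybrid} is a choice of $w_i\in\{z_i,g_i\}$ for each $i$. For $f\in L^2(\mu)$ and $i\neq j$, define the $L^2$-convergent series
\begin{equation}
w_i(f)=\sum_l\ip f{\varphi_l}w_{il},\qquad
\phi_i=\sqrt n\sum_l\lambda_lw_{il}\varphi_l,\qquad
k_{ij}=\frac{w_i(\phi_j)}{\sqrt n}=k_{ji}.
\end{equation}
The hybrid matrix has off-diagonal entries $k_{ij}$ and diagonal entries $\tau_{S_i}$. We have $z_i(f)=f(x_i)$, and for either choice of $w_i$,
\begin{equation}\label{eq:match}
\E[w_i(f)w_i(f')\mid S_i=S]=\frac1{\mu(S)}\int_Sff'\,d\mu.
\end{equation}
Below, ``observation $i$'' refers to the pair $(x_i,g_i)$. These pairs are independent.

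\subsection{Notation table}
The recurring symbols are listed in Table~\ref{tab:notation}.
\begin{table}[ht]
\centering
\caption{Recurring symbols.}\label{tab:notation}
\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$K,\wt K$ & kernel matrix and its Gaussian equivalent\\
$T,\phi_x,k_2$ & mean operator, row profile, and iterated kernel\\
$L,p,\eps$ & logarithmic parameter, moment order, and size of $k$ and $k_2$\\
$z_i,g_i,w_i$ & true, Gaussian, and hybrid factor scores\\
$S_i,\tau_S,\nu_S$ & cell of $x_i$, and the number and measure attached to a cell\\
$\bar\omega$ & approximate solution of \eqref{eq:dyson}, constant on cells\\
$\ell$ & spectral resolution $\im\zeta$\\
$\chi_\theta,\psi_\theta$ & smoothed step at $\theta$ and its derivative\\
\bottomrule
\end{tabular}
\end{table}

\section{Concentration and perturbation tools}\label{sec:tools}
The letter $C$ denotes absolute constants. For a deterministic $b>0$, we write $\xi\prec b$ if there is an absolute $C$ such that, for each fixed $D\ge1$, we have $\norm\xi_{DL}\le L^Cb$ whenever $L\ge L_0(D)$. Such bounds are uniform over models, hybrids, and indices. Since $p\ge L^2$, a bound in $L^p$ or $L^{p/2}$ implies the corresponding relation $\prec$. The relation is preserved by sums, products, conditional expectations, and maxima over $e^{O(L)}$ terms. It implies $\Pr(\abs\xi>eL^Cb)\le e^{-DL}$.

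\begin{lemma}[Contraction of inner products]\label{lem:tensor}
Let $r$ be even, and let $U,U'$ be independent and identically distributed in a real separable Hilbert space, with $\E\norm U^r<\infty$. For every bounded real operator $A$,
\begin{equation}
\norm{\ip U{AU'}}_r\le\norm A_{\op}\norm{\ip U{U'}}_r.
\end{equation}
\end{lemma}
\begin{proof}
With $M=\E U^{\otimes r}$, we have $\E\ip U{AU'}^r=\ip M{A^{\otimes r}M}\le\norm A_{\op}^r\norm M^2$ and $\norm M^2=\E\ip U{U'}^r$.
\end{proof}
The last identity is the one behind the bound of \citet{Welch}. The lemma will take the place of tail bounds for linear marginals. For a Gram kernel with $\Sigma=\E xx^\top$, we have $k_2=x^\top(n\Sigma)x'$ and $\norm{n\Sigma}_{\op}=\norm T_{\op}$. Hence $\norm{k_2}_p\le\norm T_{\op}\norm k_p$ if $p$ is even and $\E\norm x^p<\infty$.

\begin{lemma}[Sums of small terms]\label{lem:sums}
Let $(Y_j)$ be an adapted sequence of at most $n$ complex variables, and write $\E_{j-1}$ for expectation given the past. Suppose $Y_j\prec\beta$ and $\E_{j-1}\abs{Y_j}\prec b/n$, where $\beta\le b$. Then
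\begin{equation}
\sum_j\abs{Y_j}\prec b,\qquad \sum_j(Y_j-\E_{j-1}Y_j)\prec\sqrt{\beta b}.
\end{equation}
\end{lemma}
\begin{proof}
Put $V=\sum_j\abs{Y_j}$, $\bar V=\sum_j\E_{j-1}\abs{Y_j}$, and $M=\max_j(\abs{Y_j}+\E_{j-1}\abs{Y_j})$. The martingales $V-\bar V$ and $\sum_j(Y_j-\E_{j-1}Y_j)$ have square functions at most $\{M(V+\bar V)\}^{1/2}$. For $r\ge2$, the $L^r$ norm of a martingale is at most $Cr$ times that of its square function \citep{Burk}. Both martingales therefore have norm at most $Cr\norm M_r^{1/2}\norm{V+\bar V}_r^{1/2}$. For the first this gives $\norm V_r\le C\norm{\bar V}_r+Cr^2\norm M_r$, and the bound for the second follows.
\end{proof}

For $j\le v$, define a vector in $\R^{j-1}\oplus L^2(\mu)^{n-j}$ and an operator from that space to $L^2(\mu)$ by
\begin{equation}
U_j(v)=\Bigl(k_{1v},\ldots,k_{j-1,v},\frac{\phi_v}{\sqrt n},\ldots,\frac{\phi_v}{\sqrt n}\Bigr),\qquad
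B_j=\Bigl(\phi_1,\ldots,\phi_{j-1},\frac T{\sqrt n},\ldots,\frac T{\sqrt n}\Bigr).
\end{equation}
If $y$ is a function of the observations other than $v$, then
\begin{equation}\label{eq:linear}
\ip{U_j(v)}y=w_v(B_jy)/\sqrt n.
\end{equation}

\begin{lemma}[Hybrid bounds]\label{lem:hybrid}
Under PO, every hybrid has the following properties.
\begin{enumerate}
\item[(i)] $k_{ij}\prec\eps$, $\norm{\phi_i}\prec1$, $\sum_{j\ne i}k_{ij}^2\prec1$, and $\norm{\sum_i\phi_i\otimes\phi_i}_{\op}\prec1$. In particular, $\norm{U_j(v)}\prec1$ and $\norm{B_j}_{\op}\prec1$.
\item[(ii)] If $j<v$ and the operator $R$ is a function of observations $1,\ldots,j-1$ with $\norm R_{\op}\le1$, then $\ip{U_j(j)}{RU_j(v)}\prec\eps$.
\item[(iii)] If $w_i=g_i$ and $A$ is deterministic with $\norm A_{\op}\le1$, then $\ip{\phi_i}{A\phi_i}-\E[\ip{\phi_i}{A\phi_i}\mid S_i]\prec\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
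Let $f$ be independent of observation $i$. Given $f$ and $S_i$, the variable $g_i(f)$ is centered Gaussian with the same second moment as $z_i(f)$. Jensen's inequality gives
\begin{equation}\label{eq:transfer}
\norm{g_i(f)}_r\le C\sqrt r\norm{z_i(f)}_r,\qquad r\ge2.
\end{equation}

(i) Using \eqref{eq:transfer} at most twice gives $k_{ij}\prec\eps$. The same argument for a Gaussian vector gives $\norm{\phi_i}\prec1$. Given observation $i$, each $k_{ij}^2$ has mean $\norm{\phi_i}^2/n$, so Lemma~\ref{lem:sums} bounds the row sum.

For $V=\norm{\sum_i\phi_i\otimes\phi_i}_{\op}$ we follow \citet{Rud}. The sum has expectation $T^2$. Symmetrize, and apply the noncommutative Khintchine inequality in the span of the $\phi_i$, which has dimension at most $n$. This gives
\[
\norm V_r\le1+C\sqrt r\,n^{1/r}\bigl\lVert\max_i\norm{\phi_i}\bigr\rVert_{2r}\norm V_r^{1/2},
\]
and hence $V\prec1$.

(ii) By \eqref{eq:linear} and \eqref{eq:transfer}, we may assume $w_j=z_j$ and $w_v=z_v$. Given observations $1,\ldots,j-1$, the two vectors are then independent and identically distributed. Apply Lemma~\ref{lem:tensor} to the real and imaginary parts of $R$. It remains to bound
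\[
\ip{U_j(j)}{U_j(v)}=\sum_{i<j}k_{ij}k_{iv}+\frac{n-j}nk_2(x_j,x_v).
\]
Given $x_j,x_v$, the summands are independent, with mean $k_2(x_j,x_v)/n$ and absolute mean at most $\norm{\phi_j}\norm{\phi_v}/n$. Each is $\prec\eps^2$. Lemma~\ref{lem:sums} and $k_2\prec\eps$ give the claim.

(iii) Let $\Gamma_S$ be the covariance operator of $\phi_i$ given $S_i=S$. The centered Gaussian quadratic form has conditional $L^r$ norm at most $Cr\norm{\Gamma_S}_{\F}$. By \eqref{eq:match} and H\"older's inequality,
\begin{equation}\label{eq:cell}
\norm{\Gamma_S}_{\F}^2=\frac1{\mu(S)^2}\int_{S\times S}k_2^2\le\mu(S)^{-4/p}\eps^2.
\end{equation}
Since $\E\mu(S_i)^{-1}$ is at most the number of cells, $\norm{\mu(S_i)^{-2/p}}_{p/2}\le e^2$.
\end{proof}

The last tool is deterministic. For $0<\ell\le1$ and $\theta\in\R$, put
\begin{equation}
\chi_\theta(t)=\frac1{1+e^{-(t-\theta)/\ell}},\qquad
\psi_\theta(t)=\chi_\theta'(t)=\frac1{4\ell\cosh^2\{(t-\theta)/(2\ell)\}}.
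\end{equation}
On the strip $\abs{\im\zeta}\le\ell$ we have $\re\psi_\theta>0$ and $\abs{\psi_\theta(\zeta)}\le C\ell^{-1}e^{-\abs{\re\zeta-\theta}/\ell}$. The symbol $\oint$ denotes $(2\pi\mathrm i)^{-1}$ times the positively oriented integral over the two boundary lines.

Fix $\tau_0\in\R$. For a finitely supported positive measure $\nu$, let $\pi_\nu(\zeta)=\zeta-\tau_0-\Ca\nu(\zeta)$. Its zeros and poles are real and interlace, and $1/\pi_\nu=\Ca\sigma_\nu$ for a probability measure $\sigma_\nu$. Define
\begin{equation}
\Psi_\theta(\nu)=\sum_{\text{zeros of }\pi_\nu}\chi_\theta-\sum_{\text{poles of }\pi_\nu}\chi_\theta,\qquad
\varrho_\theta(\nu)=\int\psi_\theta\,d\sigma_\nu.
\end{equation}
Let $A$ be a symmetric matrix with $A_{ii}=\tau_0$. Write $A_{(i)}$ for the minor without index $i$, and $u_i$ for column $i$ without its diagonal entry. The \emph{row measure} $\nu$ of $A$ at $i$ is defined by $\Ca\nu(\zeta)=u_i^\top(\zeta-A_{(i)})^{-1}u_i$. By the Schur complement formula, $\pi_\nu=\det(\zeta-A)/\det(\zeta-A_{(i)})$, so
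\begin{equation}\label{eq:rowmeaning}
\Psi_\theta(\nu)=\tr\chi_\theta(A)-\tr\chi_\theta(A_{(i)}),\qquad \varrho_\theta(\nu)=\psi_\theta(A)_{ii}.
\end{equation}
The superlevel sets of $\psi_\theta$ are intervals. Interlacing therefore gives
\begin{equation}\label{eq:interlace}
\abs{\partial_\theta\Psi_\theta(\nu)}\le1/\ell,\qquad \tr\psi_\theta(A_{(i)})\le\tr\psi_\theta(A)+1/\ell,
\end{equation}
where the first bound holds for every finitely supported positive $\nu$.

\begin{lemma}[Perturbation of one row]\label{lem:row}
Let $n\geq2$ and $L\ge\log n$. Let $\nu_s=(1-s)\nu_0+s\nu_1$, $0\le s\le1$, where $\nu_0,\nu_1$ are positive and finitely supported. Suppose $h=\Ca(\nu_1-\nu_0)$ satisfies $\abs h\le\gamma$ on the boundary lines. For $M\ge\int\psi_\theta\,d(\nu_0+\nu_1)$, put
\[
Z(s)=\varrho_\theta(\nu_s)+\frac M{\ell\gamma}+\frac1{n\ell}.
\]
With dots denoting derivatives in $s$, the function $\Psi=\Psi_\theta(\nu_s)$ satisfies $\dot\Psi=\oint\psi_\theta h/\pi_{\nu_s}$ and
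\begin{equation}
|\dot\Psi|\le C\min\{\gamma/\ell,\,L\gamma Z\},\qquad
|\ddot\Psi|\le CL\gamma^2Z/\ell,\qquad
|\dot Z|\le CL\gamma Z/\ell.
\end{equation}
\end{lemma}
\begin{proof}
Write $\psi=\psi_\theta$ and $m=1/\pi_{\nu_s}$, so that $\dot m=m^2h$. Express $\Psi$ by the argument principle on a long rectangle, differentiate, and integrate by parts. This gives
\[
\dot\Psi=\oint\psi mh,\qquad \ddot\Psi=\oint\psi m^2h^2,\qquad \dot Z=\oint\psi m^2h.
\]
On the lines $\abs m\le1/\ell$, so $|\dot\Psi|\le C\gamma/\ell$. The other bounds follow from
\begin{equation}\label{eq:product}
\abs{\oint\psi\,m\,h_1\cdots h_j}\le CLZ,\qquad j\le3,\quad h_1,\ldots,h_j\in\{h/\gamma,\ \ell m\}.
\end{equation}

Each factor $h_*$ in \eqref{eq:product} has the form $\Ca\Delta$, with $\abs{h_*}\le1$ on the lines and $\int\psi\,d\abs\Delta\le\ell Z$. Thus $\abs{\Ca(\psi\Delta)}\le Z$ on the lines. Define
\[
\hat h_*=\frac{\psi h_*-\Ca(\psi\Delta)}{\psi+Z}.
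\]
The poles in the numerator cancel, and $\abs{\psi+Z}\ge\max\{\abs\psi,Z\}$. Hence $\hat h_*$ is bounded and holomorphic in the strip. It has modulus at most $2$ on the lines, and therefore throughout the strip. On the lines,
\[
|\psi(h_*-\hat h_*)|=\abs{\frac{\psi\{Zh_*+\Ca(\psi\Delta)\}}{\psi+Z}}
\le2Z\min\{1,\,Cne^{-\abs{\re\zeta-\theta}/\ell}\},
\]
because $Z\ge1/(n\ell)$. The right side has integral at most $CZ\ell L$. Replace $h_1,\ldots,h_j$ by $\hat h_1,\ldots,\hat h_j$ one at a time. Each replacement changes the integral in \eqref{eq:product} by at most $CLZ$. The final integral equals $\int\psi\hat h_1\cdots\hat h_j\,d\sigma_{\nu_s}$, which has modulus at most $8Z$.
\end{proof}
The quantity $Z$ measures only the spectral mass near $\theta$. This is what allows a single outlier to be detected in the presence of $n$ other eigenvalues.

\section{The Dyson equation and regular partitions}\label{sec:dyson}
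\begin{theorem}[Existence of a regular partition]\label{thm:partition}
Assume PO, and suppose that $\norm{\phi_x}\le1$ and $\abs{\tau(x)}\le e^L$ for all $x$. Then \eqref{eq:dyson} has a unique bounded measurable solution with $\im\omega\ge\im\zeta$. If $p\ge CL/\eps^2$, there is a regular partition with at most $\exp(CL/\eps^2)$ cells.
\end{theorem}
\begin{proof}
As in \citet{HRS}, we use the theorem of \citet{EH}. It states that a holomorphic map from a bounded domain of a complex Banach space into a subset at positive distance from the complement has a unique fixed point, and that its iterates converge to this point.

Put $\ell=\im\zeta$. In the space of bounded measurable functions, take the domain
\[
\{\omega:\ \inf\im\omega>\ell/2,\ \sup\abs{\omega-\zeta+\tau}<3/\ell\}.
\]
On it, $\ip{\phi_x}{(\omega-T)^{-1}\phi_x}$ has nonpositive imaginary part and modulus at most $2/\ell$. The right side of \eqref{eq:dyson} therefore maps the domain strictly into itself. Every solution with $\im\omega\ge\ell$ lies in the domain, so existence and uniqueness follow.

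Start the iteration at $\zeta-\tau$. By Vitali's theorem, $\zeta-\tau(x)-\omega(x)$ is holomorphic in $\zeta$. It has nonpositive imaginary part and modulus at most $1/\im\zeta$. It is thus $\Ca\nu_x$ for a positive measure $\nu_x$ of mass at most one, which depends measurably on $x$. For any complex $\zeta$ with $\abs\zeta>e^L+4$, the same iteration is a $1/4$-contraction of $\{\sup\abs{\omega-\zeta+\tau}\le1\}$, and it is real when $\zeta$ is real. Hence $\nu_x$ is supported in $[-e^L-4,e^L+4]$.

Let $N=\lceil20/\eps^2\rceil$. Round the distribution function of $\nu_x$ down to multiples of $1/N$, move the resulting atoms to a grid of mesh $\eps^3/6$, and round $\tau(x)$ to a grid of mesh $\eps/6$. For $\im\zeta\ge\eps$, the first step changes $\Ca\nu_x$ by at most $\pi/(N\eps)\le\eps/6$, and the second by at most $\eps/6$. There are at most $(Ce^L/\eps^3)^{N+1}\le\exp(CL/\eps^2)$ outcomes, and these define the cells.

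Choose $x_S\in S$, and set $\tau_S=\tau(x_S)$ and $\nu_S=\nu_{x_S}$. For $x\in S$, each of $\abs{\tau(x)-\tau_S}$, $\abs{\Ca\nu_x-\Ca\nu_S}$, and $\abs{\omega(x)-\bar\omega(x)}$ is at most $\eps$. The resolvent identity bounds the residual in \eqref{eq:regular} by $\eps+\eps/(\im\zeta)^2$.
\end{proof}

\begin{proposition}[One cell]\label{prop:onecell}
Assume PO. Suppose that $\norm{\tau(x)}_p\le\eps$ and that, for every function $u:\R\to[-1,1]$,
\begin{equation}\label{eq:onecell}
\Bigl\lVert\sum_ln\lambda_l^2\,u(n\lambda_l)\{\varphi_l(x)^2-1\}\Bigr\rVert_p\le\eps.
\end{equation}
Then the partition with one cell is regular, with $\tau_{\mathcal X}=0$.
\end{proposition}
\begin{proof}
We have $\sum_ln\lambda_l^2=\E\norm{\phi_x}^2\le1$ and $\abs{n\lambda_l}\le1$. The preceding fixed-point argument applies to the scalar equation
\[
\bar\omega=\zeta-\sum_l\frac{n\lambda_l^2}{\bar\omega-n\lambda_l}
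\]
and gives a solution $\bar\omega=\zeta-\Ca\nu_{\mathcal X}(\zeta)$ of the required form. Apply \eqref{eq:onecell} to the real and imaginary parts of $t\mapsto\im\zeta/(\bar\omega-t)$.
\end{proof}

\section{High-probability approximation of the row measures}\label{sec:rows}
\begin{proposition}[A row measure is determined by its cell]\label{prop:rows}
Assume PO, fix a regular partition, and let $\sqrt\eps\le\ell\le1$. The row measure $\nu$ of any hybrid matrix at any index $i$ satisfies
\begin{equation}
\sup_{\im\zeta=\pm\ell}\abs{\Ca\nu(\zeta)-\Ca\nu_{S_i}(\zeta)}\prec\eps\ell^{-5}.
\end{equation}
\end{proposition}
The proof replaces $n$ copies of the population by the observations, one at a time. It is a discrete relative of the method of characteristics \citep{SW}. At each step we adjust one diagonal entry so that the new Schur complement takes exactly its predicted value. Errors then do not feed back, and no stability theory for \eqref{eq:dyson} is needed.

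\begin{proof}
By symmetry take $i=n$. First fix $\zeta$ with $\im\zeta=\ell$.

\emph{Step 1: the interpolating operators.}
For $0\le j\le n$, define a self-adjoint operator $H_j$ on $\mathbb C^j\oplus L^2(\mu)^{n-j}$ by its $n\times n$ blocks. For $i,i'\le j$, the entry is $k_{ii'}$ off the diagonal and zero on it. For $i\le j<i'$, the block is $\phi_i/\sqrt n$. For $i,i'>j$, including $i=i'$, the block is $T/n$.

Let $D_j$ be block diagonal, with entries $\zeta-\tau_{S_i}+e_i$ for $i\le j$ and blocks $\bar\omega$ for $i>j$. The corrections $e_i$ are chosen below. Let $\mathcal E_j$ be the event that $\abs{e_i}\le\ell/2$ for all $i\le j$. On $\mathcal E_j$, the operator $D_j-H_j$ and its principal minors have inverses of norm at most $2/\ell$.

Deleting block $j$ from $D_{j-1}-H_{j-1}$ or from $D_j-H_j$ leaves the same operator. On $\mathcal E_{j-1}$, call its inverse $R_j$, and define
\begin{equation}\label{eq:correction}
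P_j(v)=\ip{U_j(v)}{R_jU_j(v)}\quad(v\ge j),\qquad e_j=P_j(j)-\Ca\nu_{S_j}(\zeta).
\end{equation}
Off $\mathcal E_{j-1}$, set $R_j=0$ and $e_j=0$. This is a valid recursion, and $R_j$ depends only on observations $1,\ldots,j-1$.

For $v>j$, on $\mathcal E_j$, let $Q_j(v)$ be the quadratic form of $(D_j-H_j)^{-1}$ at
\[
(k_{1v},\ldots,k_{jv},\phi_v/\sqrt n,\ldots,\phi_v/\sqrt n).
\]
The isometry $f\mapsto(f,\ldots,f)/\sqrt n$ intertwines $T$ with $H_0$, so $Q_0(v)=\ip{\phi_v}{(\bar\omega-T)^{-1}\phi_v}$. Consequently,
\begin{equation}\label{eq:start}
Q_0(v)-\Ca\nu_{S_v}(\zeta)\prec\eps\ell^{-2}.
\end{equation}
For $w_v=z_v$ this is \eqref{eq:regular}. For $w_v=g_v$, the conditional mean given $S_v$ is unchanged by \eqref{eq:match}, and Lemma~\ref{lem:hybrid}(iii) bounds the fluctuation.

\emph{Step 2: a martingale.}
Fix $v$. For $j\le v$, put
\[
f_j=\phi_v+B_jR_jU_j(v),\qquad E_j=(T+B_jR_jB_j^*)/n.
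\]
Lemma~\ref{lem:hybrid}(i) gives $\norm{f_j}\prec\ell^{-1}$ and $\norm{E_j}_{\op}\prec(n\ell)^{-1}$. Taking the Schur complement of block $j$ gives
\begin{align}
Q_{j-1}(v)&=P_j(v)+\frac1n\ip{f_j}{(\bar\omega-E_j)^{-1}f_j}&&\text{on }\mathcal E_{j-1},\quad j\le v,\label{eq:before}\\
Q_j(v)&=P_j(v)+\frac{w_j(f_j)^2}{n\,\bar\omega(x_j)}&&\text{on }\mathcal E_j,\quad j<v.\label{eq:after}
\end{align}
For the denominator in \eqref{eq:after}, we used $\zeta-\tau_{S_j}+e_j-P_j(j)=\bar\omega(x_j)$, which follows from \eqref{eq:correction}. For the numerator, we used \eqref{eq:linear} in the form
\[
w_j(f_j)/\sqrt n=k_{jv}+\ip{U_j(j)}{R_jU_j(v)}.
\]
By Lemma~\ref{lem:hybrid}, this expression is $\prec\eps/\ell$.

For $j<v$, let $Y_j=\ind_{\mathcal E_{j-1}}w_j(f_j)^2/\{n\bar\omega(x_j)\}$. Let $\E_{j-1}$ condition on observations $1,\ldots,j-1$ and $v$. Then $Y_j\prec\eps^2\ell^{-3}$. Since $\bar\omega$ is constant on cells, \eqref{eq:match} gives
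\[
\E_{j-1}Y_j=\frac{\ind_{\mathcal E_{j-1}}}n\ip{f_j}{\bar\omega^{-1}f_j},\qquad
\E_{j-1}\abs{Y_j}\le\frac{\norm{f_j}^2}{n\ell}\prec\frac{\ell^{-3}}n.
\]
Lemma~\ref{lem:sums} shows that $\sum_{j<v}(Y_j-\E_{j-1}Y_j)\prec\eps\ell^{-3}$.

On $\mathcal E_{j-1}$, the operator $(\bar\omega-E_j)^{-1}$ is a block of $(D_{j-1}-H_{j-1})^{-1}$ and has norm at most $2/\ell$. By the resolvent identity, the last term of \eqref{eq:before} differs there from $\E_{j-1}Y_j$ by a quantity $\prec n^{-2}\ell^{-5}$. For $j=v$, that whole term is $\prec n^{-1}\ell^{-3}$. Also $n^{-1}\ell^{-5}\le\eps\ell^{-3}$. Telescoping \eqref{eq:before} and \eqref{eq:after} on $\mathcal E_{v-1}$ and using \eqref{eq:start}, we obtain
\begin{equation}\label{eq:esmall}
\max_v\abs{e_v}\prec\eps\ell^{-3}.
\end{equation}

\emph{Step 3: removing the corrections.}
Let $A$ be the hybrid matrix. We have $U_n(n)=u_n$ and $\norm{u_n}\prec1$. On $\mathcal E_n$,
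\[
\norm{R_n-(\zeta-A_{(n)})^{-1}}_{\op}\le2\ell^{-2}\max_v\abs{e_v}.
\]
Thus \eqref{eq:correction} and \eqref{eq:esmall} give the claim at $\zeta$ on this event. Off it, the difference is at most $(\norm{u_n}^2+1)/\ell$, and $\ind_{\mathcal E_n^c}\le2\max_v\abs{e_v}/\ell\prec\eps\ell^{-4}$. This gives the same bound.

Finally, the difference is Lipschitz along the line with constant $(\norm{u_n}^2+1)/\ell^2$. A grid of mesh $\eps$ handles $\abs{\re\zeta}\le e^{3L}$. For a positive measure $\nu'$ supported in $[-\rho,\rho]$, we have $\abs{\Ca\nu'(\zeta)}\le\nu'(\R)(1+\rho/\ell)/\abs\zeta$. Since
\begin{equation}\label{eq:crude}
\norm A_{\op}\le e^L+n\max_{i\ne j}\abs{k_{ij}}\prec e^L,
\end{equation}
both transforms are uniformly $\prec\eps/\ell$ on the rest of the line. Complex conjugation covers $\im\zeta=-\ell$.
\end{proof}

\section{From row measures to every eigenvalue}\label{sec:main}
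\begin{theorem}[Gaussian equivalence for every eigenvalue]\label{thm:main}
There is an absolute constant $C$ with the following property. Assume PO with $L\ge C$ and $\eps\le L^{-C}$. Let $\wt K$ be the Gaussian equivalent of $K$ for any regular partition. Then, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:main}
\max_{1\le j\le n}\bigl|a_j(K)-a_j(\wt K)\bigr|\le L^C\eps^{1/8}.
\end{equation}
In particular, if $\norm{\phi_x}\le1$ and $\abs{\tau(x)}\le e^L$ for all $x$, and $p\ge CL/\eps^2$, then \eqref{eq:main} holds for a Gaussian mixture with at most $\exp(CL/\eps^2)$ components.
\end{theorem}
We use Lindeberg replacement \citep{Chat}, interpolating between laws as in \citet{KY}. The replacement error is proportional to the number of eigenvalues near a threshold. It is absorbed by moving that threshold slightly, an idea familiar from the barrier method \citep{BSS}.

\begin{proof}
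The second assertion follows from the first and Theorem~\ref{thm:partition}. Put
\[
\ell=L^{C_2}\eps^{1/8},\qquad \gamma=L^{C_1}\eps\ell^{-5},\qquad \delta=\ell/L.
\]
Here $C_1$ is larger than the exponents implicit in Lemma~\ref{lem:hybrid} and Proposition~\ref{prop:rows}, and $C_2$ is then chosen so that
\begin{equation}\label{eq:gamma}
\gamma\le L^{-C_1-5}\ell^3.
\end{equation}
The hypothesis on $\eps$ ensures $\ell\le1$.

\emph{Step 1: interpolation.}
Let $K^t$ be the hybrid matrix in which each $w_i$ independently equals $g_i$ with probability $t$. Then $K^1=\wt K$, and $\norm{K^0-K}_{\op}\prec\eps$ by \eqref{eq:regular}. Fix $\theta\in\R$ and a sign $\varsigma$. Put $\theta_1=\theta+\varsigma\delta t$ and $\theta_0=\theta-\varsigma\delta t$, and define
\begin{align*}
\Theta_t&=\varsigma\{\tr\chi_{\theta_1}(K^t)-\tr\chi_{\theta_0}(K^0)\}-\delta t/\ell,\\
\mathcal S_t&=\tr\psi_{\theta_1}(K^t)+\tr\psi_{\theta_0}(K^0)+1/\ell.
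\end{align*}
Let $F(y)=(1+e^{-40L(y-1/4)})^{-1}$. Then $F(0)\le e^{-10L}$ and $\abs{F''}\le40LF'$. Write $\Theta^{i,w}$ for the value of $\Theta_t$ when choice $i$ is forced to be $w\in\{z,g\}$. Differentiation gives
\begin{equation}\label{eq:derivative}
\frac d{dt}\E F(\Theta_t)=\sum_i\E\{F(\Theta^{i,g})-F(\Theta^{i,z})\}-\delta\,\E\{F'(\Theta_t)\mathcal S_t\}.
\end{equation}
We show that the right side is at most $e^{-20L}$.

\emph{Step 2: the first-order terms vanish.}
Fix $t$ and $i$. Let $\mathcal G$ be generated by all observations and choices other than the $i$th. Let $\nu^z,\nu^g$ be the row measures of $K^t$ at $i$ under the two choices, and let $\nu^0$ be that of $K^0$. Their supports lie in $\mathcal G$-measurable finite sets, and their weights are quadratic in the $i$th scores. By \eqref{eq:match}, $\nu^z$ and $\nu^g$ have the same conditional mean $\bar\nu$ given $(\mathcal G,S_i)$. Let $\bar\nu^0$ be the conditional mean of $\nu^0$.

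By \eqref{eq:rowmeaning} with $\tau_0=\tau_{S_i}$, there is a $\mathcal G$-measurable $\Theta^-$ such that
\[
\Theta^{i,w}=\Theta^-+\varsigma\{\Psi_{\theta_1}(\nu^w)-\Psi_{\theta_0}(\nu^0)\}.
\]
For $0\le s\le1$, define $\Theta^w(s)$ by substituting $\bar\nu+s(\nu^w-\bar\nu)$ for $\nu^w$ and $\bar\nu^0+s(\nu^0-\bar\nu^0)$ for $\nu^0$. The common value $\Theta^z(0)=\Theta^g(0)$ is a function of $(\mathcal G,S_i)$. By Lemma~\ref{lem:row}, $\dot\Theta^w(0)$ is linear in the centered measures, with bounded coefficients that are functions of $(\mathcal G,S_i)$. Its conditional mean is therefore zero. Term $i$ of \eqref{eq:derivative} is at most the sum over $w$ of $\E\abs{\mathcal R^w}$, where
\[
\mathcal R^w=F(\Theta^w(1))-F(\Theta^w(0))-F'(\Theta^w(0))\dot\Theta^w(0).
\]

\emph{Step 3: the remainders.}
Let $\Xi$ be the largest uniform distance, on the boundary lines, between the Cauchy transforms of two of the five measures in Step~2. By Proposition~\ref{prop:rows} and conditional Jensen, all five are close to $\Ca\nu_{S_i}$, so $\Xi\prec\eps\ell^{-5}$. Let $\mathcal A=\{\Xi\le\gamma\}$. Let $\mathcal B\in\mathcal G$ be the event that $\lVert\sum_{j\ne i}\phi_j\otimes\phi_j\rVert_{\op}\le L^{C_1}$ for the hybrids of both $K^t$ and $K^0$. Each event fails with probability at most $e^{-100L}$. We always have $\abs{\mathcal R^w}\le1+CL\Xi/\ell$, so the complement of $\mathcal A\cap\mathcal B$ contributes at most $e^{-40L}$.

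On $\mathcal A$, Lemma~\ref{lem:row} and \eqref{eq:interlace} give
\[
\abs{\Psi_{\theta_1}(\nu)-\Psi_{\theta_0}(\nu')}\le C(\gamma+\delta)/\ell\le C/L
\]
for all $\nu,\nu'$ in the convex hull of the five measures. Hence, up to absolute factors,
\begin{equation}\label{eq:comparable}
F'(\Theta^w(s))\asymp F'(\Theta^-)\asymp F'(\Theta_t)\qquad\text{on }\mathcal A.
\end{equation}

Apply Lemma~\ref{lem:row} to the segments for $K^t$ and $K^0$ with, respectively,
\[
M_1=\int\psi_{\theta_1}\,d(\nu^z+\nu^g+\bar\nu),\qquad M_0=\int\psi_{\theta_0}\,d(\nu^0+\bar\nu^0).
\]
On $\mathcal A$, \eqref{eq:gamma} gives $|\dot Z|\le Z$ along each segment. The two segments for $K^t$ meet at $\bar\nu$. Thus each $Z$ is within a factor $e^2$ of its value at the actual row measure. The second derivative of $F(\Theta^w(s))$ is $F''\dot\Theta^2+F'\ddot\Theta$. In $\dot\Theta^2$, use each of the two bounds on $\dot\Psi$ once. With \eqref{eq:rowmeaning} and \eqref{eq:comparable}, this gives, on $\mathcal A$,
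\begin{equation}\label{eq:remainder}
\abs{\mathcal R^w}\le\frac{CL^2\gamma^2}\ell F'(\Theta_t)
\Bigl\{\psi_{\theta_1}(K^t)_{ii}+\psi_{\theta_0}(K^0)_{ii}+\frac1{n\ell}+\frac{M_1+M_0}{\ell\gamma}\Bigr\}.
\end{equation}
The first three terms in braces sum over $i$ to $\mathcal S_t$.

For the last term, \eqref{eq:match} shows that $\E[u_iu_i^\top\mid\mathcal G]$ is $1/n$ times the Gram matrix of $(\phi_j)_{j\ne i}$. On $\mathcal B$, therefore,
\[
\E[M_1+M_0\mid\mathcal G]\le\frac{3L^{C_1}}n\{\tr\psi_{\theta_1}(K^t_{(i)})+\tr\psi_{\theta_0}(K^0_{(i)})\}\le\frac{6L^{C_1}}n\mathcal S_t,
\]
where the last step is \eqref{eq:interlace}. Use \eqref{eq:comparable} to replace $F'(\Theta_t)$ by $F'(\Theta^-)$, condition on $\mathcal G$, and use \eqref{eq:comparable} again. Since $\mathcal S_t\le Cn/\ell$, we obtain
\[
\E\{\ind_{\mathcal A\cap\mathcal B}F'(\Theta_t)(M_1+M_0)\}\le\frac{CL^{C_1}}n\E\{F'(\Theta_t)\mathcal S_t\}+e^{-40L}.
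\]
Summing \eqref{eq:remainder} over $i$ now bounds the sum in \eqref{eq:derivative} by
\[
CL^{C_1+2}\gamma\ell^{-2}\,\E\{F'(\Theta_t)\mathcal S_t\}+e^{-20L}.
\]
By \eqref{eq:gamma}, the coefficient is at most $\delta$. This proves the bound claimed in Step~1.

\emph{Step 4: counting eigenvalues.}
Since $\Theta_0=0$, we have $\E F(\Theta_1)\le2e^{-10L}$, and so $\Pr(\Theta_1\ge1/4)\le4e^{-10L}$. Let $N_A(y)$ count the eigenvalues of $A$ that are at least $y$, and put $\ell'=\delta+\ell\log(10n)$. For $\varsigma=1$, the event $\Theta_1<1/4$ implies
\[
N_{\wt K}(\theta+\ell')-\tfrac1{10}\le N_{K^0}(\theta-\ell')+\tfrac1{10}+\tfrac14+\tfrac1L.
\]
The counts are integers, so $N_{\wt K}(\theta+\ell')\le N_{K^0}(\theta-\ell')$. The choice $\varsigma=-1$ exchanges the two matrices.

Take a union bound over both signs and the at most $3e^{4L}$ points $\theta\in\ell\mathbb Z$ with $\abs\theta\le e^{3L}$. By \eqref{eq:crude}, both spectra lie in $[-e^{2L},e^{2L}]$ except with probability $e^{-10L}$. Thus, with probability at least $1-e^{-2L}$,
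\[
\max_j|a_j(K^0)-a_j(\wt K)|\le2\ell'+\ell.
\]
Weyl's inequality and $\norm{K^0-K}_{\op}\prec\eps$ complete the proof.
\end{proof}

\section{HDLSS data and inner-product kernels}\label{sec:applications}
\subsection{HDLSS data with dependent factors}
Let $x\in\R^d$, $\Sigma=\E xx^\top\ne0$, and $X=[x_1,\ldots,x_n]$. Set
\begin{equation}
q=\norm\Sigma_{\F}=\norm{x^\top x'}_2,\qquad b=\norm\Sigma_{\op},\qquad s_n=\sqrt n\,q+nb.
\end{equation}

\begin{corollary}[Sub-Weibull inner products]\label{cor:hdlss}
Fix $\kappa\ge1$ and $\alpha>0$, and suppose
\begin{equation}\label{eq:weibull}
\norm{x^\top x'}_r\le(\kappa r)^\alpha q\qquad\text{for all }r\ge2.
\end{equation}
There are $c=c(\alpha)>0$ and $n_0=n_0(\kappa,\alpha)$ such that, for $n\ge n_0$, the bound
\begin{equation}\label{eq:hdlss}
\max_j\abs{a_j(X^\top X)-a_j(Y^\top Y)}\le n^{-c}s_n
\end{equation}
holds with probability at least $1-e^{-n^c}$ in each of the following cases.
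\begin{enumerate}
\item[(i)] We have $\log d\le n^c$. Given $X$, the columns of $Y$ are independent with laws $N(0,\E[xx^\top\mid x\in S_i])$, for a suitable deterministic partition of $\R^d$ into at most $\exp(n^{1/3})$ cells.
\item[(ii)] The standardized principal component scores $z_l$ of $x$ satisfy
\begin{equation}\label{eq:diagonal}
\Bigl\lVert\sum_lc_l(z_l^2-1)\Bigr\rVert_r\le(\kappa r)^\alpha\Bigl(\sum_lc_l^2\Bigr)^{1/2}
\end{equation}
for all real $c_l$ and all $r\ge2$. The dimension is arbitrary, and $Y$ is an independent sample from $N(0,\Sigma)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $c_1=1/\{10(1+\alpha)\}$ and $\eps=n^{-c_1}$. Let $p$ be the least even integer above $n^{3c_1}$, and put $L=n^{c_2}$ with $c_2=c_2(\alpha)$ small. For large $n$ we have $(\kappa p)^\alpha n^{-1/2}\le\eps\le L^{-C}$ and $p\ge\max\{L^2,\,CL/\eps^2+1\}$.

(i) Put $B=e(\kappa L)^\alpha$ and
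\[
\mathcal X_0=\{x:\ x^\top\Sigma x\le B^2q^2,\ \norm x^2\le e^Lq\}.
\]
We have $x^\top\Sigma x=\E[(x^\top x')^2\mid x]$ and $\E\norm x^2\le\sqrt d\,q$. Markov's inequality gives $\mu(\mathcal X_0^c)\le2e^{-L/2}$.

Use the Gram kernel of $\hat x=x\ind_{\mathcal X_0}/\sqrt{Bs_n}$. It satisfies $\norm T_{\op}\le1$, $\norm{\phi_x}\le1$, $\abs\tau\le e^L$, and $\norm k_p\le\eps$. Lemma~\ref{lem:tensor} gives $\norm{k_2}_p\le\eps$. Take the partition of Theorem~\ref{thm:partition}, refine it by $\mathcal X_0$, and apply Theorem~\ref{thm:main}.

It remains to restore the diagonal. The Gaussian counterpart $\hat y_i$ of $\hat x_i$ has covariance $\hat\Sigma_i=\E[\hat x\hat x^\top\mid x\in S_i]$. By \eqref{eq:regular}, $\tr\hat\Sigma_i-\tau_{S_i}\prec\eps$. The calculation \eqref{eq:cell}, with $k$ in place of $k_2$, gives $\lVert\hat\Sigma_i\rVert_{\F}\prec\eps$. Hence $\norm{\hat y_i}^2-\tau_{S_i}\prec\eps$. When all $x_i$ lie in $\mathcal X_0$, the total error in the original units is at most $BL^C\eps^{1/8}s_n\le n^{-c}s_n$.

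(ii) Take $k=x^\top x'/(2s_n)$ and $\tau=(\norm x^2-\tr\Sigma)/(2s_n)$. The eigenvalues of this kernel satisfy $n\lambda_l\le1/2$ and $\sum_ln\lambda_l^2\le1/4$. Thus the sequences $(\lambda_l)$ and $(n\lambda_l^2)$ have Euclidean norm at most $n^{-1/2}$. Now \eqref{eq:diagonal} gives $\norm\tau_p\le\eps$ and \eqref{eq:onecell}. Taking $u=1$ there gives $\lVert\norm{\phi_x}^2\rVert_p\le1$. The rest of PO follows from \eqref{eq:weibull} and Lemma~\ref{lem:tensor}. Apply Proposition~\ref{prop:onecell} and Theorem~\ref{thm:main}, and use $\norm{y_i}^2-\tr\Sigma\prec q$.
\end{proof}

Suppose that $\norm{u^\top x}_r\le(\kappa r)^{\alpha/2}\norm{u^\top x}_2$ for all $u$ and $r\ge2$. Conditioning on $x'$ and using Minkowski's inequality gives \eqref{eq:weibull}. Part (i) thus covers all sub-Weibull marginals, including log-concave vectors and fixed-degree polynomial features of Gaussian data. Part (ii) gives an answer to the question of \citet{Nak} about dependent Hanson--Wright conditions. Given \eqref{eq:weibull}, only quadratic forms that are diagonal in the population eigenbasis need to concentrate.

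Sequential and block NRM are $2$-Lipschitz functions of the ordered eigenvalues in the maximum norm. Computed from $X^\top X/n$ and from $Y^\top Y/n$, they differ by at most $2n^{-c}(q/\sqrt n+b)$. This covers the critical range $b\asymp q/\sqrt n$, in which a bound on the norm of the noise does not determine the estimators.

The proof of part (i) also covers uncentered CDM with a random split. Attach a fair coin $h$ to each observation, use the kernel $x^\top x'\ind\{h\ne h'\}$ with zero diagonal, and refine the partition by $h$. The iterated kernel is $\frac12\ind\{h=h'\}$ times that of the Gram kernel. The positive eigenvalues are the nonzero singular values of the cross-data matrix.

\subsection{Kernels on the sphere}
Let $\mu$ be uniform on the unit sphere of $\R^d$, $d\ge3$. A square-integrable kernel $f(x^\top x')$ acts on the spherical harmonics of degree $j$, a space of dimension $N_j$, as a scalar $\hat f_j$. Put
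\[
q^2=\sum_jN_j\hat f_j^2,\qquad b=\sup_j|\hat f_j|,\qquad s_n=\sqrt n\,q+nb.
\]
Let $K_f$ have entries $f(x_i^\top x_j)$ and zero diagonal. Let $\wt K_f$ be the off-diagonal part of $\sum_j\hat f_jG_j^\top G_j$, where the $G_j$ are independent $N_j\times n$ standard Gaussian matrices.

\begin{corollary}[Equivalence on the sphere]\label{cor:sphere}
Let $n\ge C$ and $p=(\log n)^2$, and suppose
\[
\eps_0:=\frac{\norm{f(x^\top x')}_p}{s_n}+\frac1{\sqrt d}+\frac1{\sqrt n}\le(\log n)^{-C}.
\]
Then, with probability at least $1-1/n$,
\begin{equation}
\max_j|a_j(K_f)-a_j(\wt K_f)|\le(\log n)^C\eps_0^{1/8}s_n.
\end{equation}
\end{corollary}
\begin{proof}
Take $k=f/s_n$, $\tau=0$, and $L=\log n$. Let $P_j$ be the Gegenbauer polynomial with $P_j(1)=1$. By the addition formula, the sum in \eqref{eq:onecell} vanishes, and
\[
k_2(x,x')=\frac n{s_n^2}\sum_jN_j\hat f_j^2P_j(x^\top x').
\]
Laplace's formula states that $P_j(t)=\E(t+\mathrm i\sqrt{1-t^2}\,U)^j$, where $U$ is a coordinate of a uniform unit vector in $\R^{d-1}$. The base has modulus at most one, so
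\begin{equation}\label{eq:gegenbauer}
\abs{P_j(t)}\le\abs t+(d-1)^{-1/2},\qquad j\ge1.
\end{equation}
The coefficients in $k_2$ sum to $\norm{\phi_x}^2\le1$, and the coefficient for $j=0$ is at most $1/n$. Hence $\norm{k_2}_p\le1/n+C\sqrt{p/d}$, and PO holds with $\eps=CL\eps_0$. Apply Proposition~\ref{prop:onecell} and Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}[Edge of a sparse geometric graph]\label{cor:graph}
Join $i\ne j$ when $x_i^\top x_j\ge t_\rho$, where $t_\rho$ makes the edge probability $\rho\le1/2$. Let $A$ be the adjacency matrix. Suppose that $n\rho\ge(\log n)^C$ and $d/\{n\rho\log(1/\rho)\}\to\infty$. Then the largest and smallest eigenvalues of $A-\E A$ are $\pm\{2+o_P(1)\}\sqrt{n\rho(1-\rho)}$.
\end{corollary}
\begin{proof}
Take $f(t)=\ind\{t\ge t_\rho\}-\rho$. Then $K_f=A-\E A$, $q^2=\rho(1-\rho)$, and $\hat f_0=0$. For $j\ge1$, we have $\hat f_j=\E[\ind\{x^\top x'\ge t_\rho\}P_j(x^\top x')]$. By \eqref{eq:gegenbauer} and the sub-Gaussian tail of $\sqrt d\,x^\top x'$,
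\[
b\le C\rho\sqrt{\log(1/\rho)/d},\qquad\text{so}\qquad nb=o(\sqrt n\,q).
\]
Since $\abs f\le1$, Corollary~\ref{cor:sphere} reduces the problem to $\wt K_f$.

Given $g_1,\ldots,g_{i-1}$, the part of column $i$ above the diagonal is centered Gaussian. Its covariance $V_i$ is a principal minor of $V=\sum_j\hat f_j^2G_j^\top G_j$. Write this part as $V_i^{1/2}\xi_i$, with $\xi_i$ standard Gaussian and independent of the past. The Gaussian Hanson--Wright inequality and a net give $\norm{V-q^2I}_{\op}\le C(\sqrt n\,qb+nb^2)$ with probability $1-o(1)$. On that event, $\lVert V_i^{1/2}-qI\rVert_{\op}\le C\sqrt n\,b$ for all $i$.

Form the triangular matrix with columns $(V_i^{1/2}-qI)\xi_i$, setting a column to zero when the last bound fails for it. Its bilinear form at fixed unit vectors is a martingale with conditionally Gaussian increments of total variance at most $Cnb^2$. A second net bounds its norm by $Cnb$ with probability $1-o(1)$. Thus $\lVert\wt K_f-qW\rVert_{\op}=o_P(\sqrt n\,q)$, where $W$ is the zero-diagonal Gaussian Wigner matrix built from the $\xi_i$. The extreme eigenvalues of $W$ are $\pm\{2+o_P(1)\}\sqrt n$.
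\end{proof}

\section{Failure modes}\label{sec:failure}
\subsection{One Gaussian component is not always enough}
In the example of \citet{Nak}, $x$ is rotation invariant, and $\norm x^2/d$ equals $1/2$ or $3/2$ with equal probability. When $d/n\to\infty$, the eigenvalues of $X^\top X/d$ gather at these two values. Those of a Gaussian sample with the same covariance gather at one. The example satisfies \eqref{eq:weibull}, so a mixture is needed in Corollary~\ref{cor:hdlss}(i).

\subsection{The logarithm cannot be removed}
Let $n=Bm$ with $m\sim\log n$, and let $\mu$ be uniform on $\{1,\ldots,B\}$. Take $k(x,x')=\ind\{x=x'\}/m$ and $\tau=1/m$. Then $T=I$ and $k_2=k$, so PO holds for every $p\geq L^2$ with $\eps=1/m$. By symmetry the solution of \eqref{eq:dyson} is constant, and the one-cell partition is regular. Here $ma_1(K)$ is the largest occupancy number, which exceeds $2m$ with probability tending to one. The Gaussian equivalent is, up to $o_P(1)$, a Wishart matrix of aspect ratio $1/m$, so $a_1(\wt K)\to1$. The condition $\eps\le L^{-C}$ in the first assertion of Theorem~\ref{thm:main} therefore cannot be weakened to $\eps\to0$.

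\subsection{Indefinite kernels need the iterated kernel}
Let $\mathcal X=\{0,1\}$, $\mu\{1\}=1/n$, $k(x,x')=n^{-1/2}\ind\{x\ne x'\}$, and $\tau=0$. The first three conditions of PO hold with $\eps=n^{-1/2}$, but $k_2(1,1)\to1$. The value $a_1(K)^2$ converges in law to a Poisson variable $N$ of mean one. With zero diagonal, $a_1(\wt K)^2$ converges to $1$ for the one-cell partition. For the two-cell partition it converges in law to a chi-square variable with $N$ degrees of freedom. Neither partition reproduces the largest eigenvalue.

\section{Discussion}\label{sec:discussion}
Earlier arguments require $x^\top Ax$ to be nearly deterministic for every fixed matrix $A$. The present argument lets the quadratic form vary with $x$ and shows instead that it hardly depends on the other observations. Pairwise near-orthogonality is enough for this, because Lemma~\ref{lem:tensor} carries it through a resolvent. The remaining variation with $x$ is recorded by the partition.

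The results have limits. The partition depends on $\mu$, $k$, and $n$, and we do not estimate it. The error is measured on one global scale, so a very strong spike makes the bound uninformative about the bulk. Centering by the sample mean compresses $K$ to a hyperplane. For the $j$th centered eigenvalue, interlacing gives only a location between $a_{j+1}(\wt K)$ and $a_j(\wt K)$, up to the error in \eqref{eq:main}.

Three problems remain open. The first is whether a fixed number of moments suffices, as in the fourth-moment theory of NRM and CDM. The second is to find the best powers of $\eps$ and $\log n$, which we have not optimized. The third is a matching comparison for principal component directions.

\section{Conclusion}\label{sec:conclusion}
Under pairwise near-orthogonality in a sufficiently high moment, with bounded row profiles and a controlled diagonal, a kernel matrix has the same ordered eigenvalues as a finite Gaussian mixture, up to a uniformly small error. The Dyson equation identifies the mixture, and one component suffices when its solution is nearly constant. For uncentered HDLSS data with sub-Weibull inner products, the eigenvalues entering noise reduction can therefore be studied in a conditionally Gaussian model, without a concentration assumption on quadratic forms.

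\end{document}
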